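# A short step method with elementwise barriers for linear quadratic optimal control problems with small regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study elliptic control problems with box constraints and Tikhonov parameter $0<\nu\le1$ on polygonal domains. They are solved by a short step method in function space, whose barrier has an adaptive width on each cell of a fixed partition. Under $H^{1+\delta}$-regularity we prove linear convergence in $L^\infty$ with an explicit step size. The initial control is any admissible one, the initial barrier parameter is polynomially large in $1/\nu$, and strict complementarity is not needed. For distributed control of $-\Delta+c_0$, with constant $c_0\ge0$, on a convex polygon, accuracy $\varepsilon$ is reached after $O(\nu^{-2/15}\log(1/\varepsilon))$ exact Newton steps, up to powers of $\log(1/\nu)$. The main tool is a gradient estimate for the fourth order Newton equation that holds for every configuration of the active sets.

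**Keywords.** Optimal control, control constraints, interior point method, iteration complexity, biharmonic maximum principle.

**MSC classification.** 49M15, 90C51, 65K05, 35J40

## 1 Introduction

Throughout, $\Omega\subset\mathbb R^2$ is a bounded Lipschitz polygon. The control acts on $U=\Omega$ or on $U=\partial\Omega$, and $d\in\{2,1\}$ is the dimension of $U$. Given $y_d\in L^2(\Omega)$ and $0<\nu\le1$, the problem is

$$
(P)\qquad \min\ J(u):=\tfrac12\|y-y_d\|_{L^2(\Omega)}^2+\tfrac\nu2\|u\|_{L^2(U)}^2\quad\text{subject to}\quad Ay=Bu,\quad u\in U_{ad}.
$$

Here $U_{ad}=\{u: u_a\le u\le u_b\}$, with bounds $u_a<u_b$ in $L^\infty(U)$. The elliptic operator $A:Y\to Y^*$ is an isomorphism, $Y$ is $H^1(\Omega)$ or $H_0^1(\Omega)$, and $Bu=(u,\cdot)_{L^2(U)}$.

Wachsmuth and Wurst [18, Theorem 3.6], building on [15], analyse a method that performs one Newton step and one smoothing step for each value of the barrier parameter $\mu$. Assuming $H^{1+\delta}$-regularity and strict complementarity, they show that there are reduction factors $\sigma_k\le\sigma_{max}<1$ for which the error is $O(\sqrt{\mu_{k-1}})$. The size of $1-\sigma_{max}$ is not quantified, and their experiment with $\nu=10^{-6}$ shows that small $\nu$ is the difficult regime.

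For fixed $\nu$, the control reduced method of [19, 13] converges linearly, and superlinearly under a non-degeneracy condition. Linear convergence without strict complementarity is therefore not new in itself. Semismooth Newton methods are locally superlinear [7] and can be globalized [8, 1]. Recent interior methods in function space are found in [2, 6].

Less is known about the dependence on $\nu$. Accelerated projected gradient methods, whose steps are cheaper than Newton steps, need $O(\nu^{-1/2})$ iterations per digit [12]. In linear programming, weighted barriers reduce the iteration count to the square root of the rank, up to logarithms [9]. For distributed control about $\nu^{-1/2}$ eigenvalues of the tracking term exceed $\nu$, so this analogy suggests $\nu^{-1/4}$ steps. The cube root bound of [17] would correspond to $\nu^{-1/6}$, but it requires an M-matrix structure that $(P)$ does not have.

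We replace the logarithmic barrier by an adaptive one. We then prove that $1-\sigma_k$ may be of order $\nu^\beta$, up to logarithms, where

- $\beta=d/(2d+4\delta)$ under the regularity assumption of [18] with $\delta<1$;
- $\beta=2/15$ for distributed control of $-\Delta+c_0$ on a convex polygon.

No assumption on the solution is made, and the step size does not depend on $y_d,u_a,u_b$. We know of no published path-following bound for $(P)$ with an exponent below $1/4$ in this generality.

Several ingredients are borrowed. The control is eliminated as in [19], the projection is smoothed by convolution as in [3], and iterate dependent weights go back to [16, 9]. The exponent $2/15$ rests on Miranda's observation [11] that $|\nabla w|^2-w\Delta w$ is subharmonic for biharmonic $w$ in the plane. We use it in an integrated form, in the spirit of the weighted positivity of [10].

Section 2 constructs the barrier and its central path. Section 3 states the algorithm, estimates the Newton system, and ends with the main result, Theorem 3.6.

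**Notation.** We write $S=A^{-1}B:L^2(U)\to L^2(\Omega)$, $T=S^*S$, and
$$L:=4+\ln(1/\nu).$$
The $L^r$-norm is $\|\cdot\|_r$, and $(\cdot,\cdot)_Q$ is the inner product of $L^2(Q)$. Constants $c,C>0$ depend only on $\Omega$, $A$, $\delta$ and the constant $C_{\mathcal T}$ below.

## 2 The barrier problem and central path

**Assumption 2.1.** One of the following holds.

**(A)** $A^{-*}$ maps $L^2(\Omega)$ boundedly into $H^{1+\delta}(\Omega)$ for some $\delta\in(0,1)$. In this case we set
$$h=\nu^{1/(d+2\delta)},\qquad \kappa=h^\delta,\qquad M=h^{-d},\qquad \beta=\frac d{2d+4\delta}.$$

**(B)** $\Omega$ is convex, $U=\Omega$, and $A=-\Delta+c_0$ with a constant $c_0\ge0$. The boundary condition is homogeneous Dirichlet or, if $c_0>0$, homogeneous Neumann. In this case we set
$$h=\kappa=\nu^{1/5},\qquad M=L^5\nu^{-4/15},\qquad \beta=\frac2{15}.$$

In case (A), $S^*$ maps into $C^{0,\delta}(\bar U)$. In case (B) it maps into $H^2(\Omega)$.

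Fix a partition $\mathcal T$ of $U$ into cells $Q$ with $\operatorname{diam}Q\le C_{\mathcal T}h$ and $|Q|\ge h^d/C_{\mathcal T}$. The partition only serves to define the barrier; the control, state and adjoint are not discretized.

Let $\Pi(t)=\min\{u_b,\max\{u_a,t/\nu\}\}$, so that $0\le\Pi'\le1/\nu$. The solution of $(P)$ is characterized by
$$u^*=\Pi(p^*),\qquad p^*=S^*(y_d-Su^*).$$
With a standard normal variable $\zeta$ and a width $\rho>0$, define pointwise
$$V_j=\mathbb E[\zeta^j\,\Pi'(p+\rho\zeta)],\qquad V=V_0,\qquad \bar V=V+\nu .$$
Differentiation of the Gaussian density gives
$$\rho\,\partial_pV_j=V_{j+1}-jV_{j-1},\qquad \rho\,\partial_\rho V_j=V_{j+2}-(j+1)V_j. \tag{2.1}$$
The event $\zeta^2>6L$ contributes at most $\nu^{-1}e^{-2L}\,\mathbb E[|\zeta|^je^{\zeta^2/3}]\le C\nu$ to $|V_j|$. Hence
$$|V_j|\le CL^{j/2}\,\bar V,\qquad 0\le j\le4. \tag{2.2}$$

**Lemma 2.2.** *For $p\in L^\infty(U)$, $\mu>0$ and $Q\in\mathcal T$, the scalar equation*
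$$\rho^2=\mu\Big(\kappa^2+\frac1{s_Q}\Big),\qquad s_Q:=1+\int_QV(p,\rho), \tag{2.3}$$
*has exactly one positive solution. It depends smoothly on $(p,\mu)$.*

*Proof.* Any positive solution exceeds $\kappa\sqrt\mu$. On that range (2.3) is equivalent to
$$\Psi:=\rho s_Q-\frac{\mu\rho}{\rho^2-\kappa^2\mu}=0 .$$
The function $\Psi$ runs from $-\infty$ to $+\infty$, and by (2.1)
$$\partial_\rho\Psi=1+\int_QV_2+\mu\frac{\rho^2+\kappa^2\mu}{(\rho^2-\kappa^2\mu)^2}>0 .$$
Smoothness follows from the implicit function theorem. $\square$

**Definition 2.3.** From now on $\rho=\rho(p,\mu)$ is the cellwise constant function given by (2.3). The smoothing operator and its derivative are
$$\Phi_\mu(p):=\mathbb E\,\Pi(p+\rho\zeta),\qquad K=K(p,\mu):=\Phi_\mu'(p).$$
We also define a density $m=m_1+m_2$ by
$$m_1|_Q=\frac1{s_Q|Q|}\int_Q\bar V,\qquad m_2=\kappa^2\bar V .$$

Directly from the definitions,
$$u_a<\Phi_\mu(p)<u_b,\qquad \kappa\sqrt\mu\le\rho\le\sqrt{2\mu},\qquad \|\Phi_\mu(p)-\Pi(p)\|_\infty\le\sqrt{2\mu}/\nu, \tag{2.4}$$
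$$\int_Q\bar V\le Cs_Q,\qquad \rho^2\int_Q\bar V=\mu\int_Qm. \tag{2.5}$$

**Lemma 2.4.** *The operator $K$ is symmetric and acts on each cell separately. It satisfies*
$$\frac cL\int_QVw^2\le(Kw,w)_Q\le\int_QVw^2,\qquad \int_Q\frac{(\mu\,\partial_\mu\Phi_\mu)^2}{\bar V}\le CL\mu\int_Qm. \tag{2.6}$$
*Along a $C^1$ curve $(p(t),\mu(t))$ put $\vartheta=\|\dot p/\rho\|_\infty+|\dot\mu|/\mu$. Then*
$$\frac{|\dot\rho|}\rho+\frac{|\dot V|}{\bar V}+\frac{|\dot m|}m\le CL^{3/2}\vartheta,\qquad \int_Q\frac{(\dot Kw)^2}{\bar V}\le CL^7\vartheta^2\int_Q\bar Vw^2. \tag{2.7}$$

*Proof.* At the solution of (2.3) we have
$$H_Q:=\partial_\rho\Psi=1+s_Q+2\kappa^2s_Q^2+\int_QV_2,$$
as well as $\partial_p\Psi\,w=\int_QV_1w$ and $\mu|\partial_\mu\Psi|=\rho(s_Q+\kappa^2s_Q^2)$. Therefore $\mu|\partial_\mu\rho|\le\rho$, and on $Q$
$$Kw=Vw+V_1\,\rho'(w),\qquad \rho'(w)=-H_Q^{-1}\int_QV_1w .$$
Since $V_1^2\le VV_2$, we have $(\int_QV_1w)^2\le\int_QV_2\int_QVw^2$. Moreover $\int_QV_2\le CLs_Q$. This proves the first part of (2.6). The second part follows from $|\mu\partial_\mu\Phi_\mu|\le\rho|V_1|$, (2.2) and (2.5).

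Along the curve, the same formulas give $|\dot\rho|\le CL^{1/2}\vartheta\rho$. By (2.1) and (2.2),
$$|\dot V_j|\le CL^{(j+3)/2}\vartheta\,\bar V,\qquad j\le2.$$
Thus $|\dot s_Q|\le CL^{3/2}\vartheta s_Q$ and $|\dot H_Q|\le CL^{5/2}\vartheta H_Q$. The first part of (2.7) follows.

Let $[w]=H_Q^{-1}\int_Q\bar V|w|$. Then $|\rho'(w)|\le CL^{1/2}[w]$ and $|\frac d{dt}\rho'(w)|\le CL^3\vartheta[w]$. Consequently
$$|\dot Kw|\le CL^{7/2}\vartheta\,\bar V\,(|w|+[w]).$$
Finally, $[w]^2\int_Q\bar V\le C\int_Q\bar Vw^2$ by (2.5) and the Cauchy–Schwarz inequality. $\square$

The central path is defined by
$$\mathcal F_\mu(p_\mu)=0,\qquad u_\mu=\Phi_\mu(p_\mu),\qquad\text{where}\quad \mathcal F_\mu(p):=p+T\Phi_\mu(p)-S^*y_d .$$

**Theorem 2.5.** *The operator $\mathcal F_\mu'(p)=I+TK$ is invertible on $L^\infty(U)$ for all $p$ and $\mu$. The central path exists, is unique and smooth, and satisfies*
$$\|u_\mu-u^*\|_\infty\le C\nu^{-2}\sqrt\mu .$$

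*Proof.* By (2.6), $0\le K\le1/\nu$ on $L^2(U)$. The inverse of $I+TK$ is therefore $I-S^*(I+SKS^*)^{-1}SK$.

For the same reason, $\xi\mapsto\xi+S\Phi_\mu(S^*\xi)$ is strongly monotone and Lipschitz continuous on $L^2(\Omega)$. It takes the value $y_d$ at exactly one point $\xi$, and $p_\mu=S^*\xi$ is the only zero of $\mathcal F_\mu$. The implicit function theorem gives smoothness.

By monotonicity of $\Pi$ and (2.4),
$$\|S(u_\mu-u^*)\|_2^2=(u^*-u_\mu,p_\mu-p^*)\le(\Pi(p_\mu)-u_\mu,p_\mu-p^*)\le C\nu^{-1}\sqrt\mu\,\|S(u_\mu-u^*)\|_2 .$$
Hence $\|p_\mu-p^*\|_\infty\le C\nu^{-1}\sqrt\mu$. Another application of (2.4) finishes the proof. $\square$

**Remark 2.6.** The map $\Phi_\mu$ extends to the gradient of a convex functional on $L^2(U)$, with Lipschitz constant $1/\nu$. The conjugate of this functional is $\frac\nu2\|u\|_2^2+b_\mu(u)$, where $b_\mu$ is convex and infinite outside $U_{ad}$. Thus $u_\mu$ minimizes $J+b_\mu$. The barrier $b_\mu$ never has to be evaluated.

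## 3 The interior point method

### 3.1 The short step method

**Algorithm 1.**

1. Choose $u_0\in U_{ad}$ and $\mu_0>0$. Set $p_0=S^*(y_d-Su_0)$ and $k=0$.
2. Solve $(I+TK(p_k,\mu_k))(p_{k+1}-p_k)=-\mathcal F_{\mu_k}(p_k)$.
3. Perform the smoothing step $u_{k+1}=\Phi_{\mu_k}(p_{k+1})$.
4. Set $\mu_{k+1}=\sigma_k\mu_k$, increase $k$, and return to 2.

Step 2 is one linear system coupling a state and an adjoint equation. The coupling operator $K$ is a multiplication operator plus a term of rank one on each cell. Evaluating $\Phi_\mu$ requires solving one monotone scalar equation per cell.

### 3.2 Local norms

Let $\nu_0>0$ be a small constant, fixed in Section 3.3. For $0\le F\in L^\infty(U)$ we define a number $N(F)$ as follows.

In case (A), and in case (B) with $\nu\ge\nu_0$, let $N(F)=\int_UF$.

In case (B) with $\nu<\nu_0$, let
$$W_j=m_j/M,\qquad W=W_1+W_2,\qquad \mathcal G=(-\Delta+W)^{-1}.$$
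Here $\mathcal G$ always carries Neumann conditions, whatever the boundary condition of $A$. It is symmetric and order preserving. Put
$$N(F)=\inf\Big\{\|\mathcal G\tilde F\|_\infty:\ 0\le\tilde F\in L^\infty,\ \int_Q\tilde F\ge\int_QF\ \text{ for all }Q\in\mathcal T\Big\}.$$

In every case $N$ is sublinear, and it is a monotone function of the cell integrals of $F$. Therefore
$$\|w\|_{p,\mu}^2:=\mu^{-1}N(\bar Vw^2)+\|w/\rho\|_\infty^2$$
defines a norm on $L^\infty(U)$.

**Lemma 3.1.** *We have $N(m)\le CM$. Moreover, $\rho$, $\bar V$, $N$ and $\|\cdot\|_{p,\mu}$ change by at most a factor $2$ along*

- *any curve with $\int\vartheta\,dt\le cL^{-3/2}$;*
- *any segment $(p+tw,\mu)$, $0\le t\le1$, with $\|w\|_{p,\mu}\le cL^{-3/2}$.*

*Proof.* If $N$ is the integral, then $N(m)\le C(h^{-d}+\kappa^2/\nu)\le CM$. Otherwise $\mathcal GW=1$, so $N(m)\le M$.

Suppose that $W'\ge W/\lambda$ with $\lambda\ge1$, and let $v=\mathcal G\tilde F$. Then $v+(\lambda-1)\|v\|_\infty$ is a supersolution of $(-\Delta+W')v'=\tilde F$. So replacing $W$ by $W'$ increases $N$ by at most the factor $\lambda$.

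The claim for curves now follows by integrating (2.7). On a segment we have $\vartheta\le2\|w\|_{p,\mu}$ as long as $\rho$ has not halved. For small $c$, (2.7) shows that it never halves. $\square$

### 3.3 A weighted estimate on convex domains

In this subsection (B) holds and $\nu<\nu_0$. We decrease $\nu_0$ finitely many times without further mention. Set
$$q=L,\qquad t_1=\nu^{2/15},\qquad t_2=\nu^{1/3},\qquad D(x,r)=\{x'\in\Omega:|x'-x|<r\}.$$
Then $\nu^{-1/q}\le e$. Since $m_1\le Ch^{-2}$ and $\bar V\le2/\nu$, the choice of parameters gives
$$M^{-1}=L^{-5}t_1^2,\qquad \kappa^2M^{-1}=L^{-5}t_2^2,\qquad \|W_j\|_\infty\le CL^{-5}/t_j. \tag{3.1}$$

We use four standard facts about convex polygons.

**(F1)** The Dirichlet and Neumann problems are $H^2$-regular [5]. The Neumann function is bounded in modulus by $C(1+|\ln|x-x'||)$ [14].

**(F2)** For $q\ge4$ we have $\|v\|_q\le C\sqrt q\,\|v\|_{H^1}$ and $|v(x)-v(x')|\le C|x-x'|^{1-2/q}\|\nabla v\|_q$ [4, Chapter 7]. After scaling, these hold uniformly on the sets $D(x,r)$ with $x\in\bar\Omega$ and $r\le\operatorname{diam}\Omega$.

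**(F3)** Let $0\le v\in H^2(\Omega)$ with $\partial_nv=0$. If $\Delta v\ge0$ in $D(x,r)$, then $v(x)\le Cr^{-2}\int_{D(x,r)}v$. If $|\Delta v|\le\ell^{-2}v$ in $\Omega$, then
$$|v(x')-v(x)|\le C(|x'-x|/\ell)^\alpha\, v(x)\qquad\text{for }|x'-x|\le\ell,$$
where $\alpha=\alpha(\Omega)>0$ and $r,\ell\le\operatorname{diam}\Omega$. These are the local boundedness, Harnack and Hölder estimates of [4, Chapter 8], applied after flattening the boundary and even reflection.

**(F4)** Let $w\in H^2(\Omega)$ satisfy the boundary condition of $A$, and let $\phi\in W^{1,4}(\Omega)$. Then
$$\int\phi\,\big((\Delta w)^2-|\nabla^2w|^2\big)=\int\nabla\phi\cdot\big(\nabla^2w\,\nabla w-\Delta w\,\nabla w\big).$$
This is an integration by parts. The boundary term vanishes because $\nabla w$ has a fixed direction on each side. The required density of smooth vector fields with this property is shown in [5, Section 4.3.1].

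Define
$$e_w=2|\nabla^2w|^2-(\Delta w)^2,\qquad P_w=|\nabla w|^2-w\Delta w .$$
In the plane $e_w\ge0$. For $\phi\ge0$, (F4) and Young's inequality give
$$\int\phi|\nabla^2w|^2\le2\int\phi\,e_w+C\int\frac{|\nabla\phi|^2}\phi|\nabla w|^2. \tag{3.2}$$

**Lemma 3.2.** *For $0\le F\in L^\infty(\Omega)$,*
$$\|\mathcal GF\|_\infty\le C(L+\|W\|_1^{-1})\|F\|_1+\nu^2\|F\|_\infty .$$

*Proof.* Let $v=\mathcal GF$. From $\int Wv=\int F$ we get $\min v\le\|F\|_1/\|W\|_1$ and $\|\Delta v\|_1\le2\|F\|_1$. Splitting the Neumann function at distance $\nu^2$ gives
$$\operatorname{osc}v\le CL\|\Delta v\|_1+\nu^3\|\Delta v\|_\infty .$$
Insert $\|\Delta v\|_\infty\le\|F\|_\infty+C\nu^{-1/3}\|v\|_\infty$ and absorb the last term. $\square$

Next we attach a weight function to each point of the domain.

**Lemma 3.3.** *Let $\|W\|_1\ge1$ and $x\in\bar\Omega$. There are a radius $r\in[c\nu^{1/6},\operatorname{diam}\Omega]$, an index $i\in\{1,2\}$ and a probability density $\omega$ on $\Omega$ such that*
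$$\psi=-\int\ln|\cdot-x'|\,\omega(x')\,dx',\qquad g=e^{2\psi},\qquad \phi=\mathcal Gg$$
*have the following properties.*

(a) *$\omega+g\le C/t_i$, $\ \omega\le CL\,\phi W_i$, and $\int W\phi=\int g\le CL$.*

(b) *$g\ge cr^{-2}$ and $\phi\ge c$ on $D(x,r)$.*

(c) *$\operatorname{osc}_Q\phi\le L^{-2}\inf_Q\phi$ for all $Q\in\mathcal T$.*

(d) *$\phi\le CL^2$, and $\int\phi^{-1}|\nabla\phi|^2v^2\le CL^2\|v\|_q^2$ for all $v\in L^q(\Omega)$.*

*Proof.* Let $c_1>0$ be a small constant, and define $R(x')$ by
$$\int_{D(x',R(x'))}W=c_1/L .$$
The function $R$ is $1$-Lipschitz, and $R\ge c\nu^{1/6}$ by (3.1). Let $x_0$ minimize $R(x')+|x'-x|/4$ over $x'\in\bar\Omega$. Put $R_0=R(x_0)$ and $r=R(x)/2$. Then
$$R_0\le R(x),\qquad |x_0-x|\le4R(x),\qquad R\ge R_0/2\ \text{ on }D(x_0,2R_0).$$
Covering $D(x_0,2R_0)$ by discs of radius $R_0/2$ shows that $\int_{D(x_0,2R_0)}W\le Cc_1/L$, with an absolute constant $C$.

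Choose $i$ with $\int_{D(x_0,R_0)}W_i\ge c_1/(2L)$. Let $\omega$ be the restriction of $W_i$ to $D(x_0,R_0)$, normalized to mass one. Then $\omega\le CLW_i\le C/t_i$.

This bound gives $\int\ln_+(\sqrt{t_i}/|\cdot-x'|)\,\omega(x')\,dx'\le C$. By Jensen's inequality,
$$g\le C\int\max\{\sqrt{t_i},|\cdot-x'|\}^{-2}\,\omega(x')\,dx' .$$
Hence $g\le C/t_i$ and $\int W\phi=\int g\le CL$. Lemma 3.2 yields $\phi\le CL^2$.

Let $(\hat x,\hat r)$ be either $(x,r)$ or $(x_0,R_0)$, and let $\hat D=D(\hat x,2\hat r)$. Every point of $\hat D$ is within $12\hat r$ of every point of $\operatorname{supp}\omega$. So $g\ge(12\hat r)^{-2}$ on $\hat D$. By convexity of $\Omega$, the function
$$\theta=\big(1-|\cdot-\hat x|^2/(4\hat r^2)\big)_+$$
is a Neumann subsolution for $-\Delta+W$ with right-hand side $(\hat r^{-2}+W)1_{\hat D}$. Thus
$$\theta\le144\,\phi+\mathcal G(W1_{\hat D})\le144\,\phi+\tfrac12 ,$$
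by Lemma 3.2, provided $c_1$ is small enough. This fixes $c_1$. Since $\theta\ge3/4$ on $D(\hat x,\hat r)$, we have $\phi\ge c$ there. This completes (a) and (b).

We have $-\Delta\psi=2\pi\omega$, and $\partial_n\psi\le0$ by convexity. Hence $\partial_ng\le0$ and
$$(-\Delta+W)g\le(4\pi\omega+W)g\le C\nu^{-1/3}g .$$
By comparison, $g\le C\nu^{-1/3}\phi$. It follows that $\phi\ge c\nu^{1/3}$ and $|\Delta\phi|\le C\nu^{-1/3}\phi$. Since $h/\nu^{1/6}=\nu^{1/30}$, (F3) gives (c).

Finally,
$$\int\frac{|\nabla\phi|^2}\phi=-\int\Delta\phi\,\ln\phi\le2\|g\|_1\|\ln\phi\|_\infty\le CL^2 .$$
By (F1), the $L^2$-norm of $|\nabla\phi|^2/\phi$ is at most $C\nu^{-C}$. Interpolation bounds its norm in the dual of $L^{q/2}$ by $C(L^2)^{1-4/q}\nu^{-4C/q}\le CL^2$. This proves (d). $\square$

The following lemma is the central estimate.

**Lemma 3.4.** *Let $\|W\|_1\ge1$, $f\in L^\infty(\Omega)$, and $w+TKw=Tf$. Put $\gamma^2=N(f^2/\bar V)$ and $X=\|w\|_\infty+\|\nabla w\|_q$. Then*
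$$X^2+\max_Q\int_Q\bar Vw^2+N(\bar Vw^2)\le CL^4\gamma^2 .$$

*Proof.* The function $w$ lies in $H^2(\Omega)$ and satisfies the boundary condition of $A$. In particular $X<\infty$. Fix $x\in\bar\Omega$, take the objects of Lemma 3.3, and set
$$E=\int\phi\,(e_w+L^{-1}\bar Vw^2),\qquad \Sigma=E+X^2,\qquad z=e^\psi w .$$

*Step 1: testing with $\phi w$.* Since $\phi\in H^2(\Omega)$ and $\partial_n\phi=0$, the product $\phi w$ lies in $H^2(\Omega)$ and satisfies the same boundary condition as $w$. Hence
$$(Aw,A(\phi w))+(Kw,\phi w)=(f,\phi w).$$
Expand $\Delta(\phi w)$ and use (F4), together with $2\int\nabla\phi\cdot\nabla^2w\nabla w=-\int\Delta\phi|\nabla w|^2$. This gives Miranda's identity in the form
$$\int\Delta w\,\Delta(\phi w)=\int\phi\,e_w-\int\Delta\phi\,P_w=\int\phi\,e_w+\int(g-W\phi)P_w .$$
The terms containing $c_0$ are
$$-2c_0\int\phi w\Delta w+c_0^2\int\phi w^2\ \ge\ -c_0\int w^2\Delta\phi\ \ge\ -c_0\int\phi Ww^2 .$$

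On each cell, split $\phi$ into $\inf_Q\phi$ and a remainder. By (2.6), $|(Kw,v)_Q|^2\le\int_QVw^2\int_QVv^2$. So (2.6), (c) and (d) give
$$(Kw,\phi w)\ge\frac cL\int\phi Vw^2\ge\frac cL\int\phi\bar Vw^2-C\nu LX^2 .$$

If $\tilde F$ is admissible in the definition of $N(f^2/\bar V)$, then by (c) and (a)
$$\int\phi f^2/\bar V\le2\int\phi\tilde F=2\int g\,\mathcal G\tilde F\le CL\|\mathcal G\tilde F\|_\infty .$$
Therefore $(f,\phi w)\le CL\gamma\sqrt E$.

For the term $\int gP_w$ we use $w\,\partial_nw=0$ and $\partial_n\psi\le0$ on $\partial\Omega$:
$$\int gP_w=\int\big(2g|\nabla w|^2+w\nabla g\cdot\nabla w\big)=\int\big(2|\nabla z|^2-\nabla(z^2)\cdot\nabla\psi\big)\ge2\|\nabla z\|_2^2-2\pi\int\omega z^2 .$$
Collecting these estimates, we obtain
$$cE+2\|\nabla z\|_2^2\le CL\gamma\sqrt E+C\nu LX^2+2\pi\int\omega z^2+\int\phi W\big(|\nabla w|^2+|w\Delta w|+c_0w^2\big). \tag{3.3}$$

*Step 2: the last two integrals in (3.3) are at most $CL^{-3}\Sigma$.* We first claim that
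$$\int\phi W_jw^2\le CL^{-4}t_j^2\,\Sigma,\qquad j=1,2. \tag{3.4}$$
For $j=2$ this follows from $W_2=L^{-5}t_2^2\bar V$. For $j=1$, (F2) gives $w^2\le2\inf_Qw^2+Ch^2X^2$ on $Q$. Also $\int_QW_1\le M^{-1}\int_Q\bar V$. By (c) and (a),
$$\int\phi W_1w^2\le CL^{-5}t_1^2\int\phi\bar Vw^2+CLh^2X^2 .$$
Since $h^2=t_1^3$, (3.4) follows.

By (3.2) and (d),
$$\mathcal I:=\int\Big(\phi|\nabla^2w|^2+\Big(\phi+\frac{|\nabla\phi|^2}\phi\Big)|\nabla w|^2\Big)\le CL^2\Sigma .$$

Fix $t>0$ and a coordinate direction $l$, and write $w_l=\partial_lw$. The function
$$v=w_l\,\max\{-t|w_l|,\min\{w,t|w_l|\}\}$$
satisfies
$$|v|\le tw_l^2,\qquad \big|\partial_lv-w_l^2\,1_{\{|w|<t|w_l|\}}\big|\le2t|w_l||\partial_lw_l| .$$
Integrate $\phi\,\partial_lv$ by parts. The boundary term is controlled by the $W^{1,1}$ trace inequality for $\phi|\nabla w|^2$. The result is
$$\int_{\{|w|<t|w_l|\}}\phi\,w_l^2\le Ct\,\mathcal I .$$
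On the complementary set, $w_l^2\le w^2/t^2$. Taking $t=t_j$ and using (3.1) and (3.4), we find
$$\int\phi W_j|\nabla w|^2\le2t_j^{-2}\int\phi W_jw^2+Ct_j\|W_j\|_\infty\,\mathcal I\le CL^{-3}\Sigma .$$

The remaining terms carry positive powers of $\nu$. The term with $c_0$ is covered by (3.4). For the other two,
$$\int\phi W_j|w\Delta w|\le C\Big(\|W_j\|_\infty\,\mathcal I\int\phi W_jw^2\Big)^{1/2}\le C\sqrt{t_j}\,\Sigma,$$
$$\int\omega z^2\le\frac{CL}{t_i}\int\phi W_iw^2\le Ct_i\,\Sigma,$$
where the second line uses (a). Inserting all this in (3.3) and absorbing the multiples of $E$ gives
$$E+\|\nabla z\|_2^2+\int\omega z^2\le C\Theta^2,\qquad \Theta^2:=L^2\gamma^2+L^{-3}X^2. \tag{3.5}$$

*Step 3: recovering $X$.* Let $\bar z$ be the mean of $z$ over $\Omega$. By (F2), $\|z-\bar z\|_q\le C\sqrt L\,\Theta$. The norm of $\omega$ in the dual of $L^q$ is at most $\|\omega\|_\infty^{1/q}\le C$. Hence $|\bar z|\le|\int\omega z|+C\|z-\bar z\|_q$, and so $\|z\|_q\le C\sqrt L\,\Theta$.

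With $D=D(x,r)$, property (b) now yields
$$r^{-4}\int_Dw^2+\int_De_w\le Cr^{-4/q}\|z\|_q^2+CE\le CL\Theta^2 .$$
Let $\eta$ be a cut-off function that equals $1$ on $D(x,r/2)$, vanishes outside $D$, and has $|\nabla\eta|\le C/r$. Apply (3.2) with the weight $\eta^4$, and combine it with
$$\int\eta^2|\nabla w|^2\le2\|w\|_{L^2(D)}\|\eta^2\Delta w\|_2+Cr^{-2}\|w\|_{L^2(D)}^2 .$$
This gives
$$\sum_{k=0}^2r^{2k-4}\int_{D(x,r/2)}|\nabla^kw|^2\le CL\Theta^2 .$$
By (F2), both $\|w\|_{L^\infty}$ and $\|\nabla w\|_{L^q}$ on $D(x,r/2)$ are at most $CL\Theta$.

The point $x$ was arbitrary and $r\ge c\nu^{1/6}$. So $C\nu^{-1/3}$ of these sets cover $\Omega$, and the $q$-th root of this number is bounded. Therefore
$$X^2\le CL^2\Theta^2=CL^4\gamma^2+CL^{-1}X^2 .$$
For small $\nu_0$ we conclude that $X^2\le CL^4\gamma^2$. Then (3.5) gives $E\le CL^2\gamma^2$ for every $x$.

*Step 4: the remaining bounds.* Let $F=\bar Vw^2$. By (b),
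$$\int_DF\le C\int\phi F\le CLE\le CL^3\gamma^2 .$$
Since $h\ll\nu^{1/6}$, the set $D$ contains the cell of $x$. This bounds the cell integrals.

Lemma 3.2 gives $\mathcal G(F1_D)\le CL^4\gamma^2+2\nu X^2$. The function $v=\mathcal G(F1_{\Omega\setminus D})$ is subharmonic in $D$. By (F3) and (b),
$$v(x)\le C\int gv\le C\int\phi F\le CL^3\gamma^2 .$$
Hence $N(F)\le\|\mathcal GF\|_\infty\le CL^4\gamma^2$. $\square$

### 3.4 Well posedness of the Newton system

**Theorem 3.5.** *Let Assumption 2.1 hold, and let $p,f\in L^\infty(U)$ and $\mu>0$. The solution of $w+TK(p,\mu)w=Tf$ satisfies*
$$\|w\|_{p,\mu}^2\le CL^4\mu^{-1}N(f^2/\bar V).$$

*Proof.* Let $\gamma^2=N(f^2/\bar V)$. It suffices to prove, for all $Q$,
$$\|w\|_\infty^2+\kappa^{-2}(\operatorname{osc}_Qw)^2+\int_Q\bar Vw^2+N(\bar Vw^2)\le CL^4\gamma^2. \tag{3.6}$$
Indeed, (3.6) implies $s_Q\inf_Qw^2\le CL^4\gamma^2$. Then by (2.3)
$$\sup_Qw^2\le CL^4\gamma^2(\kappa^2+s_Q^{-1})=CL^4\gamma^2\rho^2/\mu .$$

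In the situation of Lemma 3.4, (3.6) follows from that lemma and $\operatorname{osc}_Qw\le ChX$.

In the other cases an energy estimate is enough. Write $w=S^*\xi$ with $\xi=S(f-Kw)$. Then $\|\xi\|_2^2+(Kw,w)=(f,w)$ and $\|w\|_\infty\le C\|\xi\|_2$. With (2.6) this gives
$$L\|\xi\|_2^2+\int\bar Vw^2\le CL^2\int f^2/\bar V. \tag{3.7}$$
Moreover $\operatorname{osc}_Qw\le C\kappa\sqrt L\,\|\xi\|_2$, by Hölder continuity in case (A) and by (F2) in case (B). If $N$ is the integral, (3.6) follows.

There remains case (B) with $\nu<\nu_0$ and $\|W\|_1<1$. Here $\int\tilde F=\int W\mathcal G\tilde F$ shows that $\int f^2/\bar V\le\|W\|_1\gamma^2$. So (3.7) bounds the first three terms in (3.6). For the fourth, Lemma 3.2 gives
$$N(\bar Vw^2)\le C(L+\|W\|_1^{-1})L^2\|W\|_1\gamma^2+2\nu\|w\|_\infty^2\le CL^3\gamma^2 .\qquad\square$$

### 3.5 Convergence of the short step method

**Theorem 3.6.** *Let Assumption 2.1 hold and $0<\nu\le1$. Let $\beta=d/(2d+4\delta)$ in case (A) and $\beta=2/15$ in case (B). There are constants $c_*,C_*,C>0$, independent of $\nu,y_d,u_a,u_b$, with the following property. If*
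$$u_0\in U_{ad},\qquad \mu_0\ge C_*\nu^{-2}\|u_b-u_a\|_\infty^2,\qquad 1-c_*\nu^\beta L^{-11}\le\sigma_k<1,$$
*then Algorithm 1 is well defined. For all $k\ge1$ its iterates satisfy $u_a<u_k<u_b$ almost everywhere, and*
$$\|u_k-u_{\mu_{k-1}}\|_\infty\le C\nu^{-1}\sqrt{\mu_{k-1}},\qquad \|u_k-u^*\|_\infty\le C\nu^{-2}\sqrt{\mu_{k-1}}. \tag{3.8}$$

*Proof.* The iterates exist by Theorem 2.5, and the strict inequalities hold by (2.4). Write $|\cdot|_\mu=\|\cdot\|_{p_\mu,\mu}$ and $\tau=c_2L^{-6}$, where $c_2>0$ is a small constant. We prove by induction that
$$|p_k-p_{\mu_k}|_{\mu_k}\le\tau. \tag{3.9}$$

*Initial point.* The difference $v=p_0-p_{\mu_0}=T(u_{\mu_0}-u_0)$ satisfies $\|v\|_\infty\le C\|u_b-u_a\|_\infty$. We have $\bar V\le m/\kappa^2$ and $\rho^2\ge\kappa^2\mu_0$, and $M/\kappa^2\le C/\nu$ in both cases. By Lemma 3.1,
$$|v|_{\mu_0}^2\le\frac{C\|v\|_\infty^2}{\nu\mu_0}\le\frac{C\nu}{C_*}.$$
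Since $\nu L^{12}$ is bounded, this is at most $\tau^2$ if $C_*$ is large in terms of $c_2$.

*Newton step.* Assume (3.9), and abbreviate $\mu=\mu_k$, $v=p_k-p_\mu$ and $K(t)=K(p_\mu+tv,\mu)$. Then
$$(I+TK(1))(p_{k+1}-p_\mu)=Tf,\qquad f=\int_0^1t\,\dot K(t)v\,dt .$$
By Lemma 3.1, all weights and norms are comparable on this segment. So (2.7) gives
$$\int_Qf^2/\bar V\le CL^7|v|_\mu^2\int_Q\bar Vv^2\qquad\text{for all }Q.$$
Hence $N(f^2/\bar V)\le CL^7\mu|v|_\mu^4$. For small $c_2$, Theorem 3.5 yields
$$|p_{k+1}-p_{\mu_k}|_{\mu_k}\le CL^{11/2}\tau^2\le\tau/4. \tag{3.10}$$

*Parameter update.* The tangent $w=\mu\,\partial_\mu p_\mu$ solves $w+TKw=-T(\mu\,\partial_\mu\Phi_\mu)$. By Theorem 3.5, (2.6) and Lemma 3.1,
$$|\mu\,\partial_\mu p_\mu|_\mu\le CL^{5/2}\sqrt M\le CL^5\nu^{-\beta}.$$
For $c_*\le1/2$ we have $\ln(1/\sigma_k)\le2c_*\nu^\beta L^{-11}$. The piece of the central path between $\mu_k$ and $\mu_{k+1}$ therefore has $\int\vartheta\,dt\le Cc_*L^{-6}$. For small $c_*$, Lemma 3.1 applies to it, and
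$$|p_{k+1}-p_{\mu_{k+1}}|_{\mu_{k+1}}\le\tau/2+Cc_*L^{-6}\le\tau .$$
This closes the induction.

By (3.10) and (2.4), $\|p_{k+1}-p_{\mu_k}\|_\infty\le\sqrt{2\mu_k}$. The first estimate in (3.8) follows from (2.4) and the Lipschitz continuity of $\Pi$. The second then follows from Theorem 2.5. $\square$

**Corollary 3.7.** *Let Assumption 2.1 hold and $0<\varepsilon\le1/2$. Take the smallest $\mu_0$ and $\sigma_k$ allowed by Theorem 3.6. The constants below may also depend on the norms of $y_d,u_a,u_b$.*

(i) *For $0<\nu\le1$, the accuracy $\|u_k-u^*\|_\infty\le\varepsilon$ is reached after*
$$O\big(\nu^{-\beta}L^{11}\ln(1/(\nu\varepsilon))\big)$$
*Newton steps.*

(ii) *Uniformly in $\nu\in[0,1]$, an admissible control with $J(u)-\min J=O(\varepsilon)$ is obtained with*
$$O\big(\varepsilon^{-\beta}\ln^{12}(1/\varepsilon)\big)$$
*Newton steps.*

*Proof.* Part (i) follows from (3.8). For (ii), apply (i) with $\max\{\nu,\varepsilon\}$ in place of $\nu$. This changes $J$ by $O(\varepsilon)$ on $U_{ad}$, and $J$ is Lipschitz continuous there. $\square$

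Part (ii) includes the unregularized problem, whether its solution is bang-bang or has singular parts.

**Remark 3.8.** Up to a constant factor, which can be absorbed into $\nu$ and $y_d$, the differential operators of both examples in [18, Section 6] are of type (B). Theorem 3.6 concerns the barrier of Section 2 and exact Newton steps. It makes no claim about the step size for the logarithmic barrier or about discretization errors. The power of $L$ has not been optimized, so the gain is asymptotic as $\nu\to0$. We do not claim that the exponent $2/15$ is optimal.
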